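# On the worst-case efficiency of uncertainty sampling for Naïve Bayes classifiers with shared predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

When several Naïve Bayes classifiers draw on one pool of predictors, it is common to send each predictor to the most uncertain tasks. Manino, Tran-Thanh and Jennings found that this policy at least doubles the error exponent of uniform allocation, given infinitely many tasks, calibrated weights and no collisions. We determine how much of this advantage remains without those conditions. We consider $M$ binary tasks and independent predictors that arrive in turn, each labelling $K\le M-2$ of them. For bounded weights with positive drift, under a mild non-degeneracy condition, we derive the exact error exponent of uncertainty sampling as the budget grows. We then find the infimum, over populations of predictors, of its ratio to the exponent of uniform allocation. This infimum is $2M/(M+K)$ for known accuracies, $2M/(M+3K-2)$ for calibrated estimates, and $M/(M+2K-2)$ for arbitrary estimates. In particular, once $K>(M+2)/3$, uncertainty sampling can be exponentially worse than uniform allocation, even when the accuracies are estimated with the correct Beta prior. This example persists when the predictors' labels are interleaved in random order.

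**Keywords:** classification, Naïve Bayes, crowdsourcing, active learning, large deviations

## 1. Introduction

A crowdsourcing platform classifies a batch of items by collecting noisy votes, and weighting each vote by the estimated accuracy of its author. The same worker normally votes on many items. Likewise, one physician examines many patients, and one automatic judge grades many answers. In all these cases, an error in the estimate of one predictor's accuracy affects many classification tasks at once.

This makes no difference to the error rate when the assignment is fixed in advance, since each task still receives independent votes. The accuracy of a weighted vote is then well understood, through the work of Berend and Kontorovich [1] and Gao et al. [8]. Many systems, however, use *uncertainty sampling* [12, 17], which directs each predictor to the tasks whose votes are closest to a tie. The labels that one task receives then depend on how the same predictors behaved elsewhere.

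Existing theory for this setting mostly asks how much adaptivity can gain. Karger et al. [10] show that it saves at most a constant factor of the budget in a minimax sense, and Khetan and Oh [11] obtain larger gains when tasks vary in difficulty. Hu and Frazier [9] bound the Bayes-optimal policy for homogeneous workers. Washburn and Schneider [16] prove that observing the most uncertain object is optimal in a model with one known symmetric sensor. Nitinawarat et al. [15] bound the error exponents of controlled sensing with known observation laws.

The closest work is that of Manino, Tran-Thanh and Jennings [13]. They compare the constants $c$ in the error rate $\exp(-cR)$, where $R$ is the number of labels per task. Their Theorems 7 and 13 give uncertainty sampling at least twice the constant of uniform allocation, for known and for calibrated estimated accuracies. The derivation lets the number of tasks tend to infinity. It also sets aside *collisions*, in which a predictor has already labelled the task that the policy prefers.

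Collisions and misspecified priors are examined in [13] by simulation, each on its own. The worst case for collisions is taken to be the one where every predictor labels every task, so that the two policies coincide. The authors conclude that the gap between the policies does not depend on knowing the accuracies, and they recommend the adaptive policies whenever these are available.

In this paper we show that collisions and estimation together can reverse the ranking of the policies, and we determine by how much. We fix the number $M$ of tasks, let each predictor label $K\le M-2$ tasks in one session, and let $R\to\infty$. The weights satisfy the boundedness, drift and non-degeneracy conditions of Section 2.1. Our contributions are as follows.

First, we compute the exact error exponent $c_{us}$ of uncertainty sampling, whether or not the weights are calibrated (Theorem 2).

Second, we find the best constant that can replace the factor of two, at three levels of knowledge (Theorems 3 and 4). Here $c_{uni}$ is the exponent of uniform allocation.

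| Accuracies | Infimum of $c_{us}/c_{uni}$ | Limit as $M\to\infty$, $K/M\to\rho$ | $c_{us}<c_{uni}$ is possible |
|---|---|---|---|
| Known | $2M/(M+K)$ | $2/(1+\rho)$ | never |
| Calibrated estimates | $2M/(M+3K-2)$ | $2/(1+3\rho)$ | iff $K>(M+2)/3$ |
| Arbitrary estimates | $M/(M+2K-2)$ | $1/(1+2\rho)$ | iff $K\ge2$ |

The last two constants are approached by the Bayesian estimator of [13], with a correct and an incorrect prior respectively.

Third, we show that the calibrated example does not rely on sessions. It also works when all the labels arrive in uniformly random order (Theorem 5).

Several ingredients have precedents. Sampling bias is a recognised danger in active learning [5]. The exponents of a single sequential test with mismatched likelihoods were studied by Boroumand and Guillén i Fàbregas [4]. The time needed to undo an early mistake plays a similar role in Berlekamp's analysis of coding with feedback [2]. Our lower bound combines exponential tilting [7] with a fluid argument, in the spirit of the analysis of longest-queue-first scheduling [3]. To our knowledge, the exponent for estimated accuracies and the resulting reversal are new.

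Section 2 defines the model. Section 3 derives the exponents, and Section 4 compares them. Section 5 concludes.

## 2. Preliminaries

We use the one-coin Dawid–Skene model [6]. There are $M$ tasks with classes $y_i\in\{\pm1\}$, and $N$ predictors. Predictor $j$ has an accuracy $p_j$ and an estimated accuracy $\hat p_j$. The pairs $(p_j,\hat p_j)$ are i.i.d. and independent of the classes. We call their law the *crowd*. Given these pairs, all labels are independent, and a label $x_{ij}$ equals $y_i$ with probability $p_j$.

Except in Section 4.3, the predictors arrive one after another, and each labels $K$ distinct tasks in a single *session*. The average number of labels per task is $R=NK/M$. The *error exponent* of a policy is

$$
\lim_{N\to\infty}-\frac1R\log\Big(\frac1M\sum_{i=1}^M\mathbb P(\hat y_i\ne y_i)\Big),
$$

with $M$, $K$ and the crowd held fixed.

### 2.1. Aggregation methods

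Predictor $j$ has weight $\hat w_j=\log(\hat p_j/(1-\hat p_j))$. The *score* $z_i^t$ is the sum of $x_{ij}\hat w_j$ over the labels given to task $i$ in the first $t$ sessions. The prediction $\hat y_i$ is the sign of $z_i^N$, with a fair coin used at zero.

Throughout the paper, crowds satisfy

$$
|\hat w|\le W\ \text{ for some }W<\infty,\qquad
\mu:=\mathbb E\{(2p-1)\hat w\}>0,\qquad
\mathbb P(\hat w\ne0,\ 0<p<1)>0. \tag{1}
$$

The accuracies are *known* if $\hat p=p$, and the estimates are *calibrated* if $\mathbb E\{p\mid\hat p\}=\hat p$.

In *Bayesian estimation* with a $\mathrm{Beta}(\alpha,\beta)$ prior, a predictor who passes $k$ of $Q$ preliminary trials receives

$$
\hat p=\frac{k+\alpha}{Q+\alpha+\beta}.
$$

If $p$ really has this Beta law, then $\hat p=\mathbb E\{p\mid k\}$, so the estimates are calibrated.

### 2.2. Collection policies

**Uniform allocation (`UNI`)** fixes the assignment in advance, and gives each task $\lfloor R\rfloor$ or $\lceil R\rceil$ labels.

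**Uncertainty sampling (`US`)** assigns each label to the task of smallest $|z_i|$ among those that the current predictor has not yet labelled. Ties go to the smallest index. A session therefore labels the $K$ tasks whose $|z_i|$ are smallest when it starts, and *skips* the rest. Up to ties, this is also the information gain policy of [13] (see Theorem 12 there).

## 3. Exact error exponents

In this section we compute the exponents of both policies. For `US` we first bound the error from above, and then show that the bound has the right exponent.

### 3.1. Modelling the scores as dependent random walks

Neither policy uses the signs of the scores, so we may assume that every $y_i=+1$. A session adds steps $s_1,\dots,s_K\in\{\pm\hat w\}$ to the selected scores. These steps are exchangeable, have mean $\mu$, and are independent of earlier sessions. In general they are not independent of each other. With

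$$
\phi(x)=p\,e^{-x\hat w}+(1-p)\,e^{x\hat w},
$$

we have $\mathbb E\exp(-\sum_\ell x_\ell s_\ell)=\mathbb E\prod_\ell\phi(x_\ell)$. We need three instances of this transform:

$$
m(\eta)=\mathbb E\,\phi(\eta),\qquad
F(a)=\mathbb E\,\phi(a)^K,\qquad
G(\theta,a)=\mathbb E\,\phi(\theta)\phi(a)^{K-1}.
$$

All three are smooth and log-convex. For $x_\ell\ge0$ with sum $x>0$, convexity gives $\exp(-\sum_\ell x_\ell s_\ell)\le\sum_\ell(x_\ell/x)e^{-xs_\ell}$. Hence, for $a,\theta\ge0$,

$$
F(a)\le m(Ka),\qquad G(\theta,a)\le m\big(\theta+(K-1)a\big). \tag{2}
$$

By the last condition in (1), there are $\gamma,\pi>0$ with the following property. For every pattern of $K$ signs, the steps have these signs and a common magnitude of at least $\gamma$ with probability at least $\pi$.

### 3.2. Performance of the `UNI` policy

Under `UNI`, each score is a sum of i.i.d. steps, whatever the value of $K$. Cramér's theorem [7] gives

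$$
c_{uni}=-\log m(x_0),
$$

where $x_0>0$ minimises $m$. Since $m$ is log-convex and $m(0)=1$,

$$
m(\lambda x_0)\le e^{-\lambda c_{uni}}\qquad(0\le\lambda\le1). \tag{3}
$$

For calibrated estimates, $m(x)=\mathbb E\{\hat p^{1-x}(1-\hat p)^x+\hat p^x(1-\hat p)^{1-x}\}$. In that case $m(x)=m(1-x)$ and $x_0=1/2$.

### 3.3. Performance of the `US` policy

Assume $K<M$. We call the $(K+1)$-th smallest of $|z_1^t|,\dots,|z_M^t|$ the *threshold* $h^t$. The next session labels only tasks with $|z_i^t|\le h^t$, and skips only tasks with $|z_i^t|\ge h^t$.

**Lemma 1.** *For every $t\ge0$, we have $h^{t+1}\ge h^t$ and $\max_i|z_i^{t+1}|\le h^t+W$.*

*Proof.* The $M-K$ skipped tasks keep magnitudes of at least $h^t$, which proves the first claim. The labelled tasks end with magnitudes of at most $h^t+W$. The skipped tasks satisfy the same bound by induction and the first claim. □

A misclassified task may have been on either side of zero when it was last skipped. We call the error *early* if it was on the wrong side, and *late* otherwise. The two cases lead to the rates

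$$
\begin{aligned}
r_1&=-\log\min_{A_1}\max\{F(a),G(\theta,a),m(\eta)\},
&A_1&=\{(a,\theta,\eta):a,\eta\ge0,\ \theta\ge\eta+(M-1)a\},\\
r_2&=-\log\min_{A_2}\max\{F(a),m(\eta)\},
&A_2&=\{(a,\eta):a\ge0,\ \eta\ge Ma\}.
\end{aligned}
$$

Both minima are attained, because $G(\theta,a)\ge\pi e^{\gamma\theta}$ and $m(\eta)\ge\pi e^{\gamma\eta}$. Both rates are positive because $\mu>0$, so every minimiser has $a,\eta>0$. Both rates are at most $c_{uni}$.

**Theorem 1.** *Let $1\le K<M$, $(a,\theta,\eta)\in A_1$ and $(a',\eta')\in A_2$. Under `US`, every task satisfies*

$$
\mathbb P(\hat y_i\ne y_i)\le(N+1)\Big[e^{MaW}\max\{F(a),G(\theta,a),m(\eta)\}^N+e^{Ma'W}\max\{F(a'),m(\eta')\}^N\Big].
$$

*Proof.* The argument is the same for every task, so consider task 1. Let $\tau$ be the last session that skips it, with $\tau=0$ if there is none. Lemma 1 gives $z_i^\tau\le|z_1^\tau|+W$ for all $i$. Fix $t\in\{0,\dots,N\}$, and consider the event that $\tau=t$ and $z_1^N\le0$.

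If also $z_1^t\le0$, then

$$
Y:=\theta z_1^t+a\sum_{i\ne1}z_i^t+\eta(z_1^N-z_1^t)
\le\big(\theta-\eta-(M-1)a\big)z_1^t+MaW\le MaW.
$$

Let $I$ be the indicator that all sessions after $t$ label task 1. We bound $\mathbb E\{Ie^{-Y}\}$ by conditioning on one session at a time, starting from the last. A session after $t$ contributes a factor of at most $m(\eta)$. Any other session contributes $G(\theta,a)$ if it labels task 1, and $F(a)$ if it does not. Markov's inequality now gives the first term in the brackets.

If instead $z_1^t>0$, then

$$
a'\sum_iz_i^t+\eta'(z_1^N-z_1^t)\le(Ma'-\eta')z_1^t+Ma'W\le Ma'W,
$$

and the same argument gives the second term. Summing over $t$ completes the proof. □

This proof compares one task with the average of the others, so it could be loose if some of them fell far below the threshold. The next lemma rules this out on the paths we need. It is the only place where we use $K\le M-2$.

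Write $\delta=N^{2/3}$. Constants in $O(\delta)$ depend neither on $N$ nor on the path. A session has *type 1* if it labels task 1, and *type 0* otherwise.

**Lemma 2.** *Let $K\le M-2$, and let the constants $v,d_0,d_1$ satisfy*

$$
v\ge0,\qquad d_0\ge0,\qquad d_1\ge-v,\qquad (K-1)d_1\le(M-1)v. \tag{4}
$$

*Fix a sign $\sigma$, and put $u_1=\sigma z_1$ and $u_i=z_i$ for $i\ge2$. Consider a run of consecutive `US` sessions with the following properties.*

- *At the start, the $u_i$ differ by at most $W$ and exceed a fixed positive multiple of $N$.*
- *Over every subinterval, up to $O(\delta)$, $u_1$ changes by $v$ for each label it receives, and every other $u_i$ changes by $d_k$ for each label it receives in a session of type $k$.*

*Then, for large $N$, all the $u_i$ equal $h+O(\delta)$ throughout the run.*

*Proof.* We argue up to the first time at which some $u_i\le W$, so that $u_i=|z_i|$. As $h$ never decreases, the conclusion shows that this time does not occur. By Lemma 1, we only need to bound $h-u_i$ from above.

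We first show that $h-u_1\le O(\delta)$ if $d_1<0$. At any time, look back to the last time at which $u_1\ge h-W$. All sessions since then, except possibly the first, had type 1. Hence $u_1$ has fallen by at most $O(\delta)$, and every other $u_i$ has risen by at most $O(\delta)$. The claim follows from Lemma 1.

Let $u_{(j)}$ be the $j$-th smallest of the $u_i$. We prove $h-u_{(j)}\le O(\delta)$ by downward induction, starting from $u_{(K+1)}=h$. Let $j\le K$, and choose $C$ so that $h-u_{(j+1)}\le C\delta$ at all times. If $d_1<0$, choose it so that $h-u_1\le C\delta$ as well.

Take a maximal interval on which $h-u_{(j)}>C\delta+2W$. At its start, this difference is at most $C\delta+4W$. During the interval, a gap of more than $2W$ separates the $j$ lowest tasks from the rest. They therefore form a fixed set $S$, which every session labels. All tasks outside $S$ stay within $O(\delta)$ of $h$.

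Suppose that an initial part of the interval has $n_k$ sessions of type $k$ and raises $h$ by $\Delta\ge0$. It suffices to show that each task in $S$ rises by at least $\Delta-O(\delta)$.

*Case $1\in S$.* Here $d_1\ge0$ and $n_0=0$. Summing over the tasks outside $S$ gives $(M-j)\Delta=(K-j)n_1d_1+O(\delta)$. Since $(K-j)/(M-j)\le(K-1)/(M-1)$, condition (4) yields $\Delta\le n_1\min\{d_1,v\}+O(\delta)$, as required.

*Case $1\notin S$ and $j=K$.* Here $n_1=0$ and $\Delta=0$, so $d_0\ge0$ is enough.

*Case $1\notin S$ and $j<K$.* Task 1 gives $n_1v=\Delta+O(\delta)$. The other tasks outside $S$ give

$$
(K-j)n_0d_0+(K-1-j)n_1d_1=(M-1-j)\Delta+O(\delta).
$$

Adding the inequality $n_1d_1\ge-n_1v$, we obtain

$$
(K-j)(n_0d_0+n_1d_1)\ge(M-2-j)\Delta-O(\delta)\ge(K-j)\Delta-O(\delta).
$$

Each task in $S$ rises by $n_0d_0+n_1d_1+O(\delta)$, which completes the induction. □

**Theorem 2.** *For $1\le K\le M-2$ and every crowd satisfying (1), the error exponent of `US` exists and equals*

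$$
c_{us}=\frac MK\min\{r_1,r_2\}.
$$

*Proof.* By Theorem 1, it remains to show that some final score is negative with probability at least $\exp(-N\min\{r_1,r_2\}-o(N))$.

**Change of measure.** Fix a small $\varepsilon>0$. We define a law $\tilde{\mathbb P}$ by giving the conditional law of the steps in each session. There are two kinds of session.

- A *forced* session is conditioned to have prescribed signs and magnitude at least $\gamma$. Its density is at most $1/\pi$.
- A *tilted* session has density $Z^{-1}\exp(-\sum_\ell x_\ell s_\ell)$, where the vector $x$ comes from a fixed finite list that includes zero. Its *cost* is its relative entropy, $-\sum_\ell x_\ell\tilde{\mathbb E}s_\ell-\log Z\ge0$.

We use $n$ tilted sessions and at most $(1+2W/\gamma)\varepsilon N+1$ forced ones.

Over the tilted sessions, the centred increments of each score form a martingale with bounded increments. So do those of the log-likelihood ratio. Call a path *typical* if it obeys the forced events and all these martingales stay within $\delta$ of zero. By the Azuma–Hoeffding inequality, typical paths have $\tilde{\mathbb P}$-probability at least $1/2$ for large $N$.

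Suppose that every typical path ends with a negative score and has total cost at most $rn+O(\delta)$. The original probability of a negative score is then at least $\frac12\pi^{N-n}e^{-rn-O(\delta)}$, and letting $\varepsilon\to0$ gives the rate $r$. We construct such a law for $r=r_2$, and for $r=r_1$ when $r_1<r_2$.

Both constructions begin with $\lfloor\varepsilon N\rfloor$ forced sessions. In them, task 1 receives steps of sign $\sigma$, and the other tasks receive positive steps. Each such session adds a common amount in $[\gamma,W]$ to the $K$ lowest $u_i$, so the $u_i$ remain within $W$ of one another. The threshold $H_0$ at the end of this stage satisfies

$$
K\gamma\varepsilon N/M-O(1)\le H_0\le W\varepsilon N.
$$

**Late errors.** Let $(a,\eta)$ attain $r_2$, and write $\eta=Ma+b$ with $b\ge0$. Let $d_0$ be the mean step when all $K$ steps are tilted by $a$. Let $d_2$ be the mean of a step when it alone is tilted by $\eta$. Thus $(\log F)'(a)=-Kd_0$ and $(\log m)'(\eta)=-d_2$.

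The Karush–Kuhn–Tucker conditions in the variables $(a,b)$ provide weights $\nu_0,\nu_2\ge0$ on $\log F$ and $\log m$. These sum to one, are positive only on functions that equal $-r_2$, and satisfy

$$
K\nu_0d_0=-M\nu_2d_2\ge0,\qquad b\,\nu_2d_2=0. \tag{5}
$$

Take $\sigma=+1$, and follow the initial stage with three more.

1. For $\lfloor\nu_0n\rfloor$ sessions, tilt every step by $a$. If this stage is nonempty, then $d_0\ge0$, and Lemma 2 applies with $v=d_1=d_0$. By (5), the threshold reaches $H_1=H_0-\nu_2d_2n+O(\delta)$. Also $H_1\ge H_0$.

2. Let $i$ be a task that the next session labels. For $\lceil2W\varepsilon N/\gamma\rceil$ sessions, force every step to be negative. After the first of these, $z_i<H_1$, so task $i$ can be skipped only if $z_i\le-H_1$. Whether or not it is skipped, it ends this stage with $z_i\le H_1-2H_0$.

3. In the remaining sessions, tilt the step of task $i$ by $\eta$ whenever it is labelled. If this stage is nonempty, then $d_2\le0$. Hence $z_i$ rises by at most $O(\delta)$ over any subinterval, and stays below $H_1$. If task $i$ is ever skipped, it ends at or below $-H_1+O(\delta)$. Otherwise it ends at or below $H_1-2H_0+\nu_2d_2n+O(\delta)=-H_0+O(\delta)$.

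The final score of task $i$ is therefore negative. By (5), the total cost is at most

$$
n\big[\nu_0(-Kad_0-\log F(a))+\nu_2(-\eta d_2-\log m(\eta))\big]+O(1)=r_2n+O(1).
$$

**Early errors.** Assume $r_1<r_2$. Let $(a,\theta,\eta)$ attain $r_1$, and write $\theta=\eta+(M-1)a+b$ with $b\ge0$. Define $d_0$ and $d_2$ as before.

When $s_1$ is tilted by $\theta$ and the other steps by $a$, let $-v$ be the mean of $s_1$ and $d_1$ the mean of each other step. For $K=1$, put $d_1=0$. For $K\ge2$ we have $d_1\ge-v$, by exchangeability and the inequality

$$
(s_2-s_1)\big(e^{-\theta s_1-as_2}-e^{-as_1-\theta s_2}\big)\ge0,
$$

which holds because $\theta\ge a$.

The optimality conditions in $(a,\eta,b)$ provide weights $\nu_0,\nu_1,\nu_2\ge0$ on $\log F$, $\log G$ and $\log m$. These sum to one, are positive only on functions that equal $-r_1$, and satisfy

$$
K\nu_0d_0+(K-1)\nu_1d_1=(M-1)\nu_1v,\qquad \nu_2d_2=\nu_1v\ge0,\qquad b\,\nu_1v=0. \tag{6}
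$$

We claim that $\nu_1v>0$. Otherwise, by (6), the convex function $\nu_0\log F(a)+\nu_1\log G(\theta,a)+\nu_2\log m(\eta)$ has zero gradient at our point. Its global minimum is then $-r_1$. By (2), its value at $(x_0/K,x_0/K,x_0)$ is at most $-c_{uni}$. This gives $r_1\ge c_{uni}\ge r_2$, a contradiction. Hence $v>0$, $d_2>0$ and $b=0$.

If $\nu_0>0$, then $G(a,a)=F(a)=G(\theta,a)$. The function $\log G(\cdot,a)$ is strictly convex and $\theta>a$, so its derivative $-d_0$ at $a$ is negative. If $\nu_0=0$, we leave the sessions of type 0 untilted and redefine $d_0=\mu$, which does not affect (6). In both cases $d_0>0$, and (6) gives the last inequality of (4).

Take $\sigma=-1$, and follow the initial stage with two more.

1. For $\lfloor(\nu_0+\nu_1)n\rfloor$ sessions, tilt the step of task 1 by $\theta$ and all other steps by $a$, with the exception just described. By Lemma 2, all the $u_i$ rise equally, up to $O(\delta)$. The numbers of sessions of each type therefore satisfy
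$$
Kd_0n_0=\big[(M-1)v-(K-1)d_1\big]n_1+O(\delta).
$$
The pair $(\nu_0n,\nu_1n)$ solves this equation exactly, and has the same sum up to rounding. As $d_0>0$ and the bracket is nonnegative, $n_k=\nu_kn+O(\delta)$. Task 1 thus reaches $z_1=-H_0-\nu_1vn+O(\delta)$.

2. In the remaining sessions, tilt the step of task 1 by $\eta$ whenever it is labelled. Its score rises by at most $\nu_2d_2n+O(\delta)$. By (6), it ends at or below $-H_0+O(\delta)<0$.

Up to $O(\delta)$, the total cost is at most

$$
n\Big[r_1+\theta\nu_1v-a\big(K\nu_0d_0+(K-1)\nu_1d_1\big)-\eta\nu_2d_2\Big]=n\,[r_1+b\,\nu_1v]=r_1n.
$$

This completes the proof. □

## 4. Policy comparison

We now bound $c_{us}/c_{uni}$ from below, and construct crowds that approach each bound. Throughout this section, $D=M+2K-2$.

### 4.1. Guarantees for the `US` policy

**Theorem 3.** *Let $1\le K\le M-2$. For every crowd satisfying (1),*

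$$
\frac{c_{us}}{c_{uni}}\ \ge\
\begin{cases}
\dfrac{2M}{M+K}&\text{if the accuracies are known,}\\[2ex]
\dfrac{2M}{M+3K-2}&\text{if the estimates are calibrated,}\\[2ex]
\dfrac{M}{M+2K-2}&\text{in all cases.}
\end{cases}
$$

*Proof.* For any $a\ge0$, the point $(a,(M+K-1)a,Ka)$ lies in $A_1$, and $(a,Da)$ lies in $A_2$. By (2),

$$
\min\{r_1,r_2\}\ge-\log\max\{m(Ka),m(Da)\}. \tag{7}
$$

For arbitrary estimates, take $a=x_0/D$. By (3), the right side of (7) is at least $(K/D)c_{uni}$.

For calibrated estimates, take $a=1/(D+K)$. Then $m(Da)=m(1-Da)=m(Ka)$ and $Ka\le1/2=x_0$. By (3), the right side of (7) is at least $2Kc_{uni}/(D+K)$.

For known accuracies, the symmetry $\phi(x)=\phi(1-x)$ holds for each predictor separately. Take $a=1/(M+K)$, so that $(a,1-a,Ka)\in A_1$ and $(a,1-Ka)\in A_2$. Now $G(1-a,a)=F(a)\le m(Ka)=m(1-Ka)$. By (3), both rates are at least $2Kc_{uni}/(M+K)$.

In each case, Theorem 2 gives the result. □

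Inequality (7) also identifies the limit of many tasks. Let $x_*$ be the positive root of $m(x)=1$. For a fixed crowd and fixed $K$,

$$
\lim_{M\to\infty}c_{us}=x_*\mu.
$$

For the lower bound, take $a=x/D$ in (7) with $0<x<x_*$, let $M\to\infty$, and then let $x\uparrow x_*$. For the upper bound, the minimiser in $A_2$ has $Ma\le\eta\le x_*$, and Jensen's inequality gives $r_2\le Ka\mu$. The limit has the form familiar from a single mismatched sequential test [4]. Calibration gives $x_*=1$, which recovers the constant $\mu$ of [13].

### 4.2. Worst-case crowds

A count of labels explains the calibrated constant. Suppose that all weights equal one, and that $h$ rare predictors are wrong throughout their sessions while the rest are right.

- The wrong predictors use $Kh$ labels. They push one task to $-h$, and `US` neglects it while the other tasks are less certain.
- Raising the other tasks to $+h$ takes $(M-1)h$ labels.
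- Repairing the damage that the same predictors did to those tasks takes another $(K-1)h$.
- Returning the first task to zero takes $h$ sessions, or $Kh$ labels.

Thus $h$ wrong predictors can defeat a budget of $MR=(M+3K-2)h$ labels. Defeating `UNI` takes $R/2$ of them. The next theorem makes this comparison rigorous.

**Theorem 4.** *For every $1\le K\le M-2$, each constant in Theorem 3 is the infimum of $c_{us}/c_{uni}$ over the corresponding class of crowds satisfying (1). The constants are approached as follows.*

1. *Known accuracies: all predictors have accuracy $1-\varepsilon$, and $\varepsilon\to0$.*
2. *Calibrated estimates: $p\sim\mathrm{Beta}(\alpha,\varepsilon)$ is estimated with this same prior, for any fixed $\alpha>0$ and $Q\ge0$, and $\varepsilon\to0$.*
3. *Arbitrary estimates: all predictors have the same accuracy $p\in(1/2,1)$, estimated with the prior $\alpha=\beta=e^{-Q^2}$, and $Q\to\infty$.*

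*Proof.* By Theorem 3, upper bounds on the ratios suffice.

**Part 1.** Put $L=\log(1/\varepsilon)$, and let $w$ be the common weight. Then $c_{uni}=L/2-O(1)$. We have $F(a)\ge(1-\varepsilon)^Ke^{-Kaw}$ and $m(\eta)\ge\varepsilon e^{\eta w}$. The minimiser in $A_2$ therefore satisfies

$$
Kaw\ge r_2-O(1),\qquad \eta w\le L-r_2.
$$

As $\eta\ge Ma$, it follows that $r_2\le KL/(M+K)+O(1)$. Theorem 2 gives the claim.

**Part 2.** Put $L=\log(1/\varepsilon)$ again. Let $w=\log((Q+\alpha)/\varepsilon)$ be the weight of a predictor who passes every trial. Let $\pi_\pm$ be the probability that all $K$ steps of a session equal $\pm w$. For small $\varepsilon$,

$$
|\hat w|\le w,\qquad \pi_+=1-O(\varepsilon),\qquad \pi_-=\Omega(\varepsilon). \tag{8}
$$

Indeed, $\pi_+\ge\mathbb E\,p^{Q+K}\ge1-(Q+K)\varepsilon/\alpha$. Also

$$
\pi_-\ge\mathbb E\{p^Q(1-p)^K\}=\frac{\mathrm B(\alpha+Q,\varepsilon+K)}{\mathrm B(\alpha,\varepsilon)}\sim\varepsilon\,\mathrm B(\alpha+Q,K).
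$$

By (8), $m(x)\le e^{-xw}+O(\varepsilon)e^{xw}$ for $x\ge0$. Taking $xw=L/2$ gives $c_{uni}\ge L/2-O(1)$. On the other hand,

$$
F(a)\ge\pi_+e^{-Kaw},\qquad m(\eta)\ge\pi_+e^{-\eta w},\qquad G(\theta,a)\ge\pi_-e^{(\theta+(K-1)a)w}.
$$

At the minimiser in $A_1$, both $Kaw$ and $\eta w$ are thus at least $r_1-O(1)$, and

$$
L-r_1+O(1)\ge\big(\theta+(K-1)a\big)w\ge\big(\eta+(M+K-2)a\big)w\ge\frac DK\,r_1-O(1).
$$

Hence $r_1\le KL/(M+3K-2)+O(1)$, and Theorem 2 gives the claim.

**Part 3.** Put $L=Q\log(1/p)$. Call a predictor *extreme* if it passes all the trials or none. This has probability at most $2e^{-L}$. Extreme predictors have $|\hat w|=W=Q^2+O(\log Q)$, and all others have $|\hat w|\le\log Q$.

The fraction of trials passed concentrates exponentially around $p$, so

$$
\mu\to\mu_\infty:=(2p-1)\log\frac p{1-p}>0.
$$

Extreme predictors contribute $o(1)$ to $\mu$.

Fix $\lambda\in(0,1)$, and put $x=\lambda L/W=\Theta(1/Q)$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get

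$$
m(x)\le1-x(\mu_\infty+o(1))+x^2\log^2Q+2e^{-(1-\lambda)L}=1-(1+o(1))\,x\mu_\infty.
$$

As $\lambda$ is arbitrary, $c_{uni}\ge(1-o(1))\mu_\infty L/W$.

At the minimiser in $A_1$, Jensen's inequality gives $Ka\ge r_1/\mu$ and $\eta\ge r_1/\mu$. Hence $\theta+(K-1)a\ge Dr_1/(K\mu)$. With probability $e^{-L}(1-p)^K$, a predictor passes every trial and then gives $K$ wrong labels. Therefore

$$
1\ge G(\theta,a)\ge e^{-L}(1-p)^K\exp\Big(\frac{Dr_1W}{K\mu}\Big).
$$

It follows that $r_1\le(1+o(1))(K/D)\mu_\infty L/W$, and so $c_{us}/c_{uni}\le M/D+o(1)$. □

Comparing each constant with one gives the last column of the table in Section 1. Whenever $c_{us}<c_{uni}$, the error of `US` exceeds that of `UNI` by a factor exponential in $R$. For $K=1$ there are no collisions and `US` never has the smaller exponent, but Part 3 shows that a wrong prior can make its advantage arbitrarily small.

The upper bound in Part 2 uses only (8). It therefore also applies to the spammer–hammer crowd of [10], where $p=1/2$ with probability $\varepsilon$ and $p=1$ otherwise. This crowd satisfies (8) under plain majority voting. It also does so, for any fixed $Q\ge1$, under the prior $\alpha=\beta=1$ used in the experiments of [13].

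The reversal does not require a vanishing fraction of spammers. Take $\varepsilon=0.1$, $M=100$ and $K=98$, and give every predictor the calibrated estimate $\hat p=0.95$. After rescaling the weights to one, $m(x)=0.95e^{-x}+0.05e^x$, so $c_{uni}=-\frac12\log0.19>0.83$.

Suppose that $F,G,m\le0.45$ at some point of $A_1$. The bound on $F$ gives $99a>0.95$, and the bound on $m$ gives $\eta>1.21$, so $\theta>2.16$. The bound on $G$ gives $\cosh\theta\le4.5$, so $\theta<2.19$ and $97a<0.98$. But then

$$
G\ge0.9e^{-3.17}+0.1\cosh2.16>0.47,
$$

a contradiction. Thus $c_{us}\le-\frac{100}{98}\log0.45<0.82$.

### 4.3. Impact of the arrival order

The model of [13] allows a predictor to leave and return. We now show that the calibrated example survives this. Give each predictor $K$ arrival slots, and arrange all $NK$ slots in a uniformly random order, independent of everything else. At each slot, `US` chooses the most uncertain task that the predictor has not yet labelled. The exponent of `UNI` is unchanged.

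**Theorem 5.** *Let $M\ge3$ and $1\le K<M$, and let the labels arrive in random order. Consider the crowds in Part 2 of Theorem 4, and let $N\to\infty$ along the multiples of $(M-1)(M+3K-2)$. Then `US` satisfies*

$$
\limsup_N-\frac1R\log\Big(\frac1M\sum_i\mathbb P(\hat y_i\ne y_i)\Big)\le\Big(\frac{2M}{M+3K-2}+o(1)\Big)c_{uni},
$$

*where $o(1)$ refers to $\varepsilon\to0$.*

*Proof.* Put $h=NK/(M+3K-2)$ and $g=(M+K-2)h/K$. Then $h$ is a multiple of $K(M-1)$, and $N=2h+g$.

Draw the $K$ steps of each predictor in advance. With probability $\pi_-^h\pi_+^{N-h}$, a given set of $h$ predictors have all their steps equal to $-w$, and the others have all their steps equal to $+w$. Condition on this event.

We first describe a run of `US` that ignores collisions. It makes $h$ sweeps through the tasks $1,\dots,M$. In each sweep, task 1 receives a wrong label and every other task receives a correct one. In the last sweep, just before each task $i\ge2$ receives its label, we insert $(K-1)h/(M-1)$ pairs, each a wrong label followed by a correct one. The policy sends all these labels to task $i$. The run ends with $z_1=-hw$.

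This run has $Kh$ wrong labels, at most $h$ on any task. It has $Kg$ correct labels, at most $g$ on any task. List the wrong labels task by task, and deal them cyclically to the $h$ wrong predictors. Deal the correct labels to $g$ correct predictors in the same way. Each of these predictors receives $K$ distinct tasks, which we attach to its $K$ slots.

Classify these slots by task and sign, and put the slots of the remaining $h$ predictors in one further class. Consider any order that matches the run class by class and places the further class last. No collision occurs during the run, so `US` follows it. The last $h$ predictors then add at most $hw$ to $z_1$. Task 1 is therefore misclassified with probability at least $1/2$.

The probability of such an order is the reciprocal of a multinomial coefficient with at most $2M+1$ classes. It is thus at least $(2M+1)^{-NK}$, and

$$
\mathbb P(\hat y_1\ne y_1)\ge\tfrac12\,(2M+1)^{-NK}\,\pi_-^h\,\pi_+^{N-h}.
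$$

By (8), the left side of the theorem is at most $M\log(1/\varepsilon)/(M+3K-2)+O(1)$. Since $c_{uni}\ge\frac12\log(1/\varepsilon)-O(1)$, the result follows. □

## 5. Conclusions

We derived the exact error exponent of uncertainty sampling for crowds satisfying (1), when each predictor labels $K\le M-2$ tasks in one session. We also found its worst-case ratio to the exponent of uniform allocation at three levels of knowledge.

With known accuracies, uncertainty sampling always has the larger exponent. With calibrated estimates it can have the smaller one once each predictor labels more than about a third of the tasks, and the ratio can approach $1/2$ as $M$ and $K$ grow. With arbitrary estimates, two labels per predictor are enough for a reversal, and the ratio can approach $1/3$. For a system designer, the condition $K\le(M+2)/3$ is exactly what ensures that, with calibrated estimates, adaptivity never lowers the exponent.

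These are worst-case statements about large budgets and fixed weights, and they leave several questions open. The first is the exact exponent for $K=M-1$ and for interleaved arrivals, where we have only one-sided bounds. The second is whether the prior $\alpha=\beta=1$ keeps the factor of two for every crowd when $K$ is fixed and $M\to\infty$. The third is whether the reversal disappears for aggregators that update the estimates from the labels, such as the streaming method of [14].
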